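# Keeping the Largest Coefficients in Each Block: Exact Orders of Greedy-type m-term Approximation for Classes with Mixed Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

The compression algorithm of Birgé and Massart, adapted by Ye and He to Besov classes with mixed smoothness, keeps a prescribed quota of the largest tensor product wavelet coefficients in each dyadic block. We ask whether the largest coefficients of a block are the right ones to keep. Consider the mixed Lizorkin–Triebel classes $MF^r_{p,\theta}$ with $d\ge2$ variables, $1<p,q<\infty$, $1\le\theta\le\infty$ and $r>(1/p-1/q)_+$. We find the exact order of the $L_q$ error of this rule, both for the best quotas fixed in advance and for the best quotas chosen after seeing the function. On the Sobolev class ($\theta=2$) with $2<p<q$ and $r<\frac12(1-p/q)$, every choice of quotas misses the best $m$-term order by a power of $\ln m$. We also find the exact order of the usual $L_q$-greedy algorithm. For $\theta\ge2$, the original quotas become optimal once the coefficients are ranked by a local mean of the square function.

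## 1. Introduction

Most wavelet compression methods decide what to store by comparing the sizes of coefficients. Their benchmark is best $m$-term approximation. For a basis $\Psi$ of $L_q$ and a class $F\subset L_q$, let $\Sigma_m$ be the set of linear combinations of at most $m$ elements of $\Psi$, and put

$$\sigma_m(F)_q:=\sup_{f\in F}\inf_{g\in\Sigma_m}\|f-g\|_q .$$

Birgé and Massart [2] reached this benchmark on classical Besov classes by assigning a quota to each dyadic block and filling it with the largest coefficients of that block. Ye and He [10] carried the method over to tensor product bases. Their algorithm $A(L,J)_d$ uses neither $q$ nor the smoothness of $f$. It is optimal in order on the mixed Besov classes $MB^r_{p,\theta}$ when $\theta\ge2$ and $r>(1/p-\min\{1/2,1/q\})_+$.

The method makes two decisions: how many coefficients to take from each block, and which ones. The second looks beyond question, since the wavelets of one block are translates of each other. We ask what it costs when the first decision is made as well as possible.

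The closest earlier results concern the $L_q$-greedy algorithm, which is one particular way of choosing quotas from the data. Temlyakov [8] proved that for $q\ge2$ it is optimal on the mixed Sobolev class $MW^r_p$ if $r>\max\{1/p,1/2\}-1/q$. Balgimbayeva [1] studied it on mixed Besov and Lizorkin–Triebel classes. For individual functions it can lose the factor $(\ln m)^{(d-1)|1/2-1/q|}$, and no more, by Temlyakov [7] and Wojtaszczyk [9]. For the order of $\sigma_m$ itself, see Hansen and Sickel [5, 6].

We show that the second decision can be wrong on an entire smoothness class, and we determine the loss exactly. Our examples use the contrast between disjoint and overlapping rectangles known from [7, 9]. The additional step is to place both configurations in the same blocks, with balanced measures, so that no choice of quotas can separate them.

## 2. Main Results

Write $a_+=\max\{a,0\}$, and let $[a]$ be the integer part of $a$. Constants in $\ll$ and $\asymp$ are independent of $f$, $m$ and $J$, and $m$ is large. Throughout,

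$$d\ge2,\quad 1<p,q<\infty,\quad 1\le\theta\le\infty,\quad r>\gamma:=(1/p-1/q)_+ .$$

We put $l_m:=(\ln m)^{d-1}$ and $\beta:=(1/2-1/\theta)_+$.

For $s\in\mathbb Z_+^d$, the *block* $\rho(s)$ consists of the $2^{|s|}$ dyadic rectangles in $[0,1)^d$ with sides $2^{-s_1},\dots,2^{-s_d}$, where $|s|=s_1+\dots+s_d$. The blocks with $|s|=n$ form *layer* $n$. We assume that $\Psi=\{\psi_I\}$ is indexed by these rectangles and is, for $1<q<\infty$, a basis of $L_q$ satisfying the Littlewood–Paley inequality

$$\Big\|\sum_I c_I\psi_I\Big\|_q\asymp\Big\|\Big(\sum_I|c_I|^2|I|^{-1}\chi_I\Big)^{1/2}\Big\|_q. \tag{1}$$

The tensor product Haar and periodic Meyer systems are examples. In them the interval $[0,1)$ carries two functions. We put these in separate blocks, which changes the number of blocks in a layer by a bounded factor.

For $f=\sum f_I\psi_I$ define

$$a_I=|f_I|\,|I|^{-1/2},\qquad g_s=2^{r|s|}\sum_{I\in\rho(s)}a_I\chi_I,\qquad \Phi(x)=\|(g_s(x))_s\|_{\ell_\theta},$$

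and let $F=MF^r_{p,\theta}:=\{f:\|\Phi\|_p\le1\}$. For Meyer wavelets this is, up to an equivalent norm, the usual Lizorkin–Triebel class, and $MW^r_p=MF^r_{p,2}$. Interchanging the $L_p$ and $\ell_\theta$ norms gives $MB^r_{p,\theta}$. The benchmark is

$$\sigma_m(F)_q\asymp m^{-r}l_m^{(r+1/2-1/\theta)_+}. \tag{2}$$

This order is not new (see [5, 6]), but Section 3 includes a short proof in our setting.

**Quota methods.** Let $K=(K_s)$ be integers with $0\le K_s\le2^{|s|}$, and put $|K|=\sum K_s$. The approximant $A_Kf$ keeps the $K_s$ terms with largest $|f_I|$ in each block, with ties broken by any fixed rule. The best errors with adaptive and with fixed quotas are

$$\sigma_m^{\rm ad}(F)_q:=\sup_{f\in F}\inf_{|K|\le m}\|f-A_Kf\|_q,\qquad \sigma_m^{\rm fix}(F)_q:=\inf_{|K|\le m}\sup_{f\in F}\|f-A_Kf\|_q .$$

The first quantity bounds from below the error of every thresholding method that keeps at most $m$ terms, even if its thresholds depend on the block and on $f$.

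A method is *position-blind* if it sees only the decreasing rearrangements of $(|f_I|)_{I\in\rho(s)}$, for all $s$, and selects at most $m$ pairs (block, rank). It need not select the top ranks.

For $0<v<\infty$, the greedy algorithm $G_m^v$ keeps the $m$ terms with largest $a_I|I|^{1/v}$. The $L_q$-greedy algorithm is $G^q_m$.

**Algorithm $A(L,J)_d$.** Given $J\ge2$ and weights $w_k>0$, consider the quotas

$$K_s=2^{|s|}\quad(|s|\le J),\qquad K_s=\min\{2^{|s|},[2^Jw_k]\}\quad(|s|=J+k,\ k\ge1). \tag{3}$$

The algorithm of [10] takes $w_k=L(2^{-k})$. Here $L>0$ is nondecreasing, $L(2x)/L(x)\to1$ as $x\to0$, and $\sum k^{d-1}L(2^{-k})<\infty$. We shall also use

$$w_k=(1+k)^{-d-1}+(1+|k-k_0|)^{-d-1}+k_0^{-1}\mathbf 1_{\{k\le k_0\}},\qquad k_0=\lceil\log_2J^{d-1}\rceil . \tag{4}$$

In both cases the number of terms is

$$|K|\asymp 2^JJ^{d-1}+\sum_{k\ge1}K_{(J+k,0,\dots,0)}(J+k)^{d-1}\asymp2^JJ^{d-1}.$$

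**Algorithm $\widetilde A(L,J)_d$.** Use the quotas of $A(L,J)_d$, but in each block of layer $n$ keep the terms with the largest values of

$$\omega_I=\frac1{|I|}\int_IS_n,\qquad S_n=\Big(\sum_{|s|=n}\sum_{I'\in\rho(s)}a_{I'}^2\chi_{I'}\Big)^{1/2}.$$

This algorithm does not use $p,q,r$ or $\theta$.

**Theorem 1.** *We have $\sigma_m^{\rm ad}(F)_q\asymp m^{-r}l_m^{\mu}$, where*

$$\mu=\max\Big\{0,\ \ r+\frac12-\frac1\theta,\ \ \frac12-\frac p{q\theta},\ \ r\Big(1-\frac p\theta\Big)\Big\}.$$

*The lower bound also holds for every position-blind method. In both cases it remains true if the retained coefficients may be changed arbitrarily.*

**Theorem 2.** *Let $\alpha=rv/(1+rv)$ satisfy $1-p/q\le\alpha<rp$. This always holds for $v=q$. Then*

$$\sup_{f\in F}\|f-G^v_mf\|_q\asymp m^{-r}l_m^{\nu(\alpha)},\qquad \nu(\alpha):=\Big(r-\frac\alpha\theta\Big)_++\Big(\frac12-\frac{1-\alpha}\theta\Big)_+ .$$

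**Theorem 3.** *Put $r_0=\min\{1/2,1/\theta\}-p/(q\theta)$. Then*

$$\sigma_m^{\rm fix}(F)_q\asymp\begin{cases}m^{-r}\,l_m^{\beta+\max\{r,r_0\}},&r\ne r_0,\\ m^{-r}\,l_m^{\beta+r}(\ln\ln m)^r,&r=r_0.\end{cases}$$

*The quotas (3), (4), which do not depend on $p,q,r,\theta$, attain this order in all cases. The algorithm $A(L,J)_d$ attains it when $r>r_0$.*

**Theorem 4.** *Let $2\le\theta\le\infty$ and $m\asymp2^JJ^{d-1}$. For every $r>\gamma$,*

$$\sup_{f\in F}\|f-\widetilde A(L,J)_df\|_q\asymp m^{-r}l_m^{r+\beta}\asymp\sigma_m(F)_q .$$

**Remark 1.** On $MW^r_p$ we have $r_0=\frac12(1-p/q)$, which exceeds $\gamma$ exactly when $2<p<q$. All errors have the form $m^{-r}l_m^e$, apart from the indicated factor.

| Method | Exponent $e$ | Optimal exactly when |
|---|---|---|
| $L_q$-greedy algorithm | $\max\{r,\frac{rq}{2+2rq}\}$ | $r\ge\frac12-\frac1q$ |
| Best adaptive quotas | $\max\{r,r_0\}$ | $r\ge r_0$ |
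| Best fixed quotas | $\max\{r,r_0\}$, with a factor $(\ln\ln m)^r$ at $r=r_0$ | $r>r_0$ |
| $\widetilde A(L,J)_d$ | $r$ | always |

Thus the threshold $1/2-1/q$ in [8] is sharp, and $A(L,J)_d$ is optimal on $MW^r_p$ exactly when $r>r_0$. For $\gamma<r<r_0$, the best adaptive order is attained by the greedy algorithm of a different norm, namely $v=(q-p)/(rp)$. For example, if $p=4$, $q=8$ and $r=1/5$, the four exponents are $4/13$, $1/4$, $1/4$ and $1/5$.

**Remark 2.** Comparing Theorem 1 with (2), adaptive quotas fail to be optimal exactly in two regions:

- $q\theta>2p$ and $r<(1-p/q)/\theta$;
- $p<\theta<2$ and $r<(1-\theta/2)/p$.

The second region includes cases with $q\le p$.

## 3. Proofs of Main Results

Let $f\in F$. The function $g_s$ is constant on rectangles of measure $2^{-|s|}$ and satisfies $\|g_s\|_p\le1$. Hence

$$\|g_s\|_\infty\le2^{|s|/p},\qquad\|g_s\|_q\le2^{\gamma|s|}. \tag{5}$$

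Put $n^*=[C\log_2m]$, with $C$ a sufficiently large constant. By (1), (5) and $r>\gamma$, any subseries of $f$ taken from the layers $n>n^*$ has $L_q$ norm $\ll m^{-r}$. These layers may therefore be ignored in upper estimates of the error. Let $N\asymp l_m$ be the largest number of blocks in a layer $n\le n^*$.

We use one standard fact. If $E_I\subset I$ and $|E_I|\ge|I|/2$, then

$$\Big\|\Big(\sum c_I^2\chi_I\Big)^{1/2}\Big\|_q\ll\Big\|\Big(\sum c_I^2\chi_{E_I}\Big)^{1/2}\Big\|_q,\qquad\Big|\bigcup I\Big|\ll\Big|\bigcup E_I\Big|. \tag{6}$$

Indeed, $\chi_I\le2\mathcal M\chi_{E_I}$, where $\mathcal M$ is the composition of the Hardy–Littlewood operators in the $d$ variables. It is bounded on $L_q(\ell_2)$ by the Fefferman–Stein inequality [3], applied in each variable, and it is bounded on $L_2$. This use of large subsets goes back to Frazier and Jawerth [4].

The first lemma controls thresholding at a single point, across all layers at once.

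**Lemma 1.** *Let $0<w<z<\infty$ and $t_n=t_0\lambda^n$, where $t_0>0$ and $\lambda>1$. Let $y_{n,j}\ge0$, $1\le j\le N$, have $\ell_\theta$ norm $Y$. Then*

$$\sum_{n,j}t_n^{w-z}\min\{y_{n,j},t_n\}^z\ll N^{(1-w/\theta)_+}Y^w,$$

*with a constant depending only on $w,z,\lambda$.*

**Proof.** Each term is at most $y_{n,j}^w$, which settles the case $\theta\le w$. Let $\theta>w$ and $y=YN^{-1/\theta}$. The terms with $y_{n,j}>y$ contribute at most $y^{w-\theta}Y^\theta=Ny^w$, and there are none if $\theta=\infty$. The other terms contribute at most

$$N\sum_{t_n\le y}t_n^w+Ny^z\sum_{t_n>y}t_n^{w-z}\ll Ny^w .$$

Since $Ny^w=N^{1-w/\theta}Y^w$, the lemma follows. ∎

For $0<\alpha<1$ and $T>0$, put $u=\alpha/r$ and $t_n=T(2^n/m)^{1/u}$. Apply Lemma 1 to the numbers $g_s(x)$, $|s|\le n^*$, first with $(w,z)=(u,2u)$ and then with $(w,z)=(2-2\alpha,2)$. Since $2^n=m(t_n/T)^u$, we obtain at every point, with sums over $|s|\le n^*$,

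$$\sum_{s:\,g_s>t_{|s|}}2^{|s|}\ll mT^{-u}N^{(1-u/\theta)_+}\Phi^u, \tag{7}$$

$$\Big(\sum_{s:\,g_s\le t_{|s|}}2^{-2r|s|}g_s^2\Big)^{1/2}\ll m^{-r}T^\alpha N^{(1/2-(1-\alpha)/\theta)_+}\Phi^{1-\alpha}. \tag{8}$$

The integral of the left side of (7) is the number of coefficients above the thresholds.

Suppose now that $1-p/q\le\alpha\le rp$, and take $T=T_0:=N^{(1/u-1/\theta)_+}$. Then $u\le p$ and $(1-\alpha)q\le p$, so (1), (7) and (8) give the following statement.

**(T)** *In the layers $n\le n^*$, only $O(m)$ indices satisfy $2^{rn}a_I>t_n$. Keeping any set of terms that contains them gives error $\ll m^{-r}N^{\nu(\alpha)}$.*

We also record the shape of $\nu$. Let $Z$ be the closed interval with endpoints $r\theta$ and $1-\theta/2$, with $Z=\mathbb R$ if $\theta=\infty$. Then

$$\nu(\alpha)=\begin{cases}r-\alpha/\theta&\text{to the left of }Z,\\(r+1/2-1/\theta)_+&\text{on }Z,\\1/2-(1-\alpha)/\theta&\text{to the right of }Z.\end{cases} \tag{9}$$

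Since $r\theta>0$ and $1-\theta/2<1$, we can fix $\alpha_0\in Z\cap(0,1)$.

For the lower estimates, let $\Sigma$ be a set of $H$ blocks of layer $n$, all with $s_1\ge n/2$. Suppose that $H$, $M$ and $1/\eta$ are powers of two with

$$1\le M\le H,\qquad\eta\le1/2,\qquad H/\eta\le2^{n/2}. \tag{10}$$

Cut a dyadic interval $Q$ of length $\eta$ into $H/M$ equal parts. Split $\Sigma$ into $H/M$ groups of $M$ blocks, one group for each part. From each block take the rectangles whose first side lies in the part assigned to its group. We call the resulting set $P$ an *$(M,\eta)$-pattern*. It has $2^nM\eta$ elements, equally divided among the blocks, and

$$\sum_{I\in P}\chi_I=M\chi_{Q\times[0,1)^{d-1}} .$$

Suppose that $2^{rn}a_I\in[b,2b]$ on $P$. This part of $f$ contributes at most $2bM^{1/\theta}\eta^{1/p}$ to $\|\Phi\|_p$. Suppose also that an approximant omits at least half of $P$. On $Q\times[0,1)^{d-1}$, the multiplicity of the omitted rectangles is at most $M$ and has mean at least $M/2$. It is therefore at least $M/4$ on a quarter of that set. By (1), whatever coefficients the approximant uses, its error is

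$$\gg2^{-rn}\,b\,M^{1/2}\eta^{1/q}. \tag{11}$$

**Lemma 2.** *Let $(M_1,\eta_1)$ and $(M_2,\eta_2)$ satisfy (10). There is $f\in F$ such that, for every $K$ with $\sum_{s\in\Sigma}K_s\le2^{n-1}M_1\eta_1$,*

$$\|f-A_Kf\|_q\gg\frac{2^{-rn}M_2^{1/2}\eta_2^{1/q}}{\max_{i}M_i^{1/\theta}\eta_i^{1/p}} .$$

*Every position-blind method selecting at most $2^{n-1}M_1\eta_1$ terms has at least this error, in order, on some $f\in F$.*

**Proof.** Using the same blocks $\Sigma$, place an $(M_1,\eta_1)$-pattern $P_1$ in $\{x_1<1/2\}$ and an $(M_2,\eta_2)$-pattern $P_2$ in $\{x_1\ge1/2\}$. Let $b^{-1}=4\max_iM_i^{1/\theta}\eta_i^{1/p}$. Set $2^{rn}a_I$ equal to $2b$ on $P_1$, to $b$ on $P_2$, and to zero elsewhere. Then $f\in F$.

The quotas of $\Sigma$ sum to at most $|P_1|/2$. So at least half of these blocks have $K_s\le|P_1|/H$. In such a block all selected indices belong to $P_1$. Hence half of $P_2$ is omitted, and (11) applies.

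For a position-blind method, give the indices of $P_1\cup P_2$ distinct values in $[b,2b]$. The selected ranks do not change when we permute these values within a block. In at least half of the blocks, at most $|P_1|/H$ ranks are selected. In those blocks, permute the values so that the selected nonzero ones lie on $P_1$. Again (11) applies. ∎

From now on, let $H\asymp l_m$ be a power of two such that every layer $n\in[\frac12\log_2m,\,2\log_2m]$ has at least $H$ blocks with $s_1\ge n/2$. In all applications below, $n=\log_2m+O(\ln\ln m)$ and $1/\eta$ is bounded by a power of $\ln m$. Thus (10) holds for large $m$. A prescribed value of $\eta$ is always rounded down to a power of two.

**Proof of Theorem 1.** Let $\alpha$ be the point of $[1-p/q,\,rp]$ nearest to $\alpha_0$. This interval is nonempty, and $0<\alpha<1$. If $\alpha$ lies to the right of $Z$, then $\alpha=1-p/q$. If it lies to the left, then $\alpha=rp$. In every case (9) gives $\nu(\alpha)\le\mu$. The thresholding in (T) is of the form $A_Kf$ with $|K|\ll m$. Replacing $m$ by a small constant multiple of $m$ proves the upper bound.

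For the lower bound, apply Lemma 2 with the least $n$ such that $2^{n-1}M_1\eta_1\ge m$. Put $\eta=\frac12H^{-p/\theta}$. In each of the following four cases the denominator in Lemma 2 is cancelled or computed directly, and the error is $\gg m^{-r}H^e$.

| $(M_1,\eta_1)$ | $(M_2,\eta_2)$ | Denominator | $e$ |
|---|---|---|---|
| $(1,\frac12)$ | $(1,\frac12)$ | $\asymp1$ | $0$ |
| $(H,\frac12)$ | $(H,\frac12)$ | $\asymp H^{1/\theta}$ | $r+\frac12-\frac1\theta$ |
| $(1,\frac12)$ | $(H,\eta)$ | $\asymp1$ | $\frac12-\frac p{q\theta}$ |
| $(H,\eta)$ | $(1,\frac12)$ | $\asymp1$ | $r(1-\frac p\theta)$ |

The largest of these exponents is $\mu$. The assertions about position-blind methods and changed coefficients follow from Lemma 2 and (11). ∎

**Proof of Theorem 2.** Here $1/u=r+1/v$, so $G^v_m$ ranks the indices of layer $n$ by $2^{rn}a_I\,2^{-n/u}$. Since $u<p$, estimate (5) shows that no index in a layer $n>n^*$ exceeds its threshold, provided $C$ is large. By (T), only $O(m)$ indices in all layers together exceed the thresholds. The greedy algorithm selects these first, which gives the upper bound.

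For the lower bound, let $M_1,M_2\in\{1,H\}$. In opposite halves of the cube, place $(M_i,\frac12)$-patterns $P_i$ in layers $n_i$, with values $2^{rn_i}a_I=b_i:=\frac12M_i^{-1/\theta}$. The resulting function belongs to $F$. Choose first $n_1$ and then $n_2$ as small as possible subject to

$$2^{n_1-1}M_1\ge m,\qquad b_22^{-n_2/u}\le\tfrac12b_12^{-n_1/u}.$$

Then $G^v_m$ selects only from $P_1$, and $2^{n_2}\asymp(m/M_1)(M_1/M_2)^{u/\theta}$. By (11), the error is

$$\gg m^{-r}M_1^{\,r-\alpha/\theta}M_2^{\,1/2-(1-\alpha)/\theta}.$$

Maximizing over $M_1$ and $M_2$ gives $m^{-r}H^{\nu(\alpha)}$.

Finally, for $v=q$ both conditions on $\alpha$ follow from $r+1/q>1/p$. ∎

If $v>1$, one may rank by $\|f_I\psi_I\|_v\asymp a_I|I|^{1/v}$ instead. This changes only the constants in the choices of $T$ and $n_2$.

**Proof of Theorem 3.** *Upper bound.* Use (3) and (4), with $m\asymp2^JJ^{d-1}$. Then $2^{k_0}\asymp N$ and $2^{-rJ}\asymp m^{-r}N^r$. Put $R_k=2^k/w_k$.

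In layer $J+k\le n^*$, let $y_s$ be the largest value of $g_s$ on a discarded rectangle of $\rho(s)$, or zero if there is none. If $y_s>0$, then $g_s\ge y_s$ on at least $K_s+1$ rectangles, and these have total measure at least $1/R_k$. We claim that

$$\|(y_s)_{|s|=J+k}\|_{\ell_z}\le R_k^{1/\min\{z,p\}}\qquad(z\ge\theta). \tag{12}$$

For $z\le p$ this follows from $R_k^{-1}\sum y_s^z\le\int\sum g_s^z\le\int\Phi^z\le1$. For $z\ge p$, use $y_s\le R_k^{1/p}\|g_s\|_p$ and Minkowski's inequality $\|(\|g_s\|_p)_s\|_{\ell_z}\le\|\Phi\|_p$.

Let $e_k=(\sum_{|s|=J+k}\min\{g_s,y_s\}^2)^{1/2}$. By (1), the error is

$$\ll m^{-r}+2^{-rJ}\Big\|\sum_k2^{-rk}e_k\Big\|_q . \tag{13}$$

We have $\min\{g_s,y_s\}\le g_s^\kappa y_s^{1-\kappa}$. Hölder's inequality and (12) therefore give, for $0\le\kappa\le1$, $z\ge\theta$ and $R\ge R_k$,

$$e_k\le N^{(1/2-\kappa/\theta-(1-\kappa)/z)_+}\,\Phi^\kappa R^{(1-\kappa)/\min\{z,p\}}. \tag{14}$$

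Take $\kappa=\min\{1,p/q\}$, so that $\|\Phi^\kappa\|_q\le1$ and $\gamma=(1-\kappa)/p$. Note that $\beta+r_0=1/2-p/(q\theta)$.

Suppose first that $r_0\le\gamma$, and take $z=\max\{\theta,p\}$. The exponent of $N$ in (14) equals $\beta$ if $\theta\ge p$ or $q\le p$. Otherwise it equals $(\beta+r_0-\gamma)_+\le\beta$. Thus $\|e_k\|_q\le N^\beta R_k^\gamma$. Since $R_k\le2^k(1+k)^{d+1}$ and $r>\gamma$, the norm in (13) is $\ll N^\beta$.

Now suppose that $r_0>\gamma$. As $r_0\le(1-p/q)/\theta$, this forces $\theta<p<q$. Taking $z=p$ and then $z=(1-\kappa)/r_0\in[\theta,p)$, we obtain

$$\|e_k\|_q\le N^\beta\min\{N^{r_0-\gamma}R_k^\gamma,\ R_k^{r_0}\}. \tag{15}$$

If $r>r_0$, the second bound shows that the norm in (13) is $\ll N^\beta$. So far we have used only that $R_k\ll2^{(1+\varepsilon)k}$ for every $\varepsilon>0$. This also holds for $A(L,J)_d$, which proves the assertion about that algorithm.

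If $r\le r_0$, use $R_k\le2^k(1+|k-k_0|)^{d+1}$. The first bound in (15) gives

$$\sum_{k>k_0}2^{-rk}\|e_k\|_q\ll N^{\beta+r_0-r}.$$

If $r<r_0$, the second bound gives the same estimate for the sum over $k\le k_0$.

It remains to treat $r=r_0$ and $k\le k_0$. Here we may take $R=k_02^k$. For small $\varepsilon>0$, apply (14) with $\kappa\pm\varepsilon$ in place of $\kappa$, and with $z_\pm$ defined by

$$\frac{1-\kappa\mp\varepsilon}{z_\pm}=r\mp\frac\varepsilon\theta .$$

We have $z_\pm\ge\theta$ because $r\le(1-\kappa)/\theta$, and $z_\pm<p$ for small $\varepsilon$ because $r>\gamma$. The exponent of $N$ remains $\beta$. Hence, at every point where $0<\Phi<\infty$,

$$\sum_{k\le k_0}2^{-rk}e_k\le N^\beta k_0^r\,\Phi^\kappa\sum_k\min_\pm\big(\Phi\,(k_02^k)^{-1/\theta}\big)^{\pm\varepsilon}\ll N^\beta k_0^r\,\Phi^\kappa .$$

Where $\Phi=0$, the left side vanishes. Since $k_0\asymp\ln\ln m$, all the upper bounds follow from (13).

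*Lower bound.* Fix $K$ with $|K|\le m$. Theorem 1 supplies the exponents $r+1/2-1/\theta$ and $\beta+r_0$. To obtain the exponent $r$, take the least $n$ with $2^{n-2}\ge m/H$. One of our $H$ blocks in this layer has $K_s\le m/H$. Lemma 2, applied to this single block with $M_i=1$ and $\eta_i=1/2$, gives error $\gg m^{-r}H^r$. This settles the case $r\ne r_0$.

Let $r=r_0$. Put $h=\log_2H\asymp\ln\ln m$ and $m'=m/h$, and take the least $n_0$ with $2^{n_0-2}\ge m'$. For some $j\in\{1,\dots,h\}$, the total quota of layer $n=n_0-j$ is at most $m'$.

If $\theta\ge2$, apply Lemma 2 to $H$ blocks of this layer, with

$$(M_1,\eta_1)=(2^j,\tfrac12),\qquad(M_2,\eta_2)=\big(H,\tfrac12(2^j/H)^{p/\theta}\big).$$

Since $r=1/\theta-p/(q\theta)$, the error is

$$\gg(2^j/m')^r\,2^{-j/\theta}H^{1/2}(2^j/H)^{p/(q\theta)}=(m')^{-r}H^{\beta+r}.$$

If $\theta<2$, take among our $H$ blocks the $H'=2^{-j}H$ with the smallest quotas. Their total quota is at most $2^{-j}m'\le2^{n-2}$. Apply Lemma 2 to these blocks, with

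$$(M_1,\eta_1)=(1,\tfrac12),\qquad(M_2,\eta_2)=\big(H',\tfrac12(H')^{-p/\theta}\big).$$

Now $r=1/2-p/(q\theta)$, so the error is $\gg(2^j/m')^r(H')^r=(m')^{-r}H^r$.

In both cases the factor $h^r$ appears, as required. ∎

**Proof of (2).** For the lower bound, take one $(M,\frac12)$-pattern in the lowest layer where it has at least $2m$ elements. Let $b=\frac12M^{-1/\theta}$ and $M\in\{1,H\}$. Then (11) gives error $\gg m^{-r}M^{r+1/2-1/\theta}$.

For the upper bound we decompose by level sets, a standard device for Lizorkin–Triebel spaces [4–6]. Let $E_j=\{\Phi\le2^j\}$ for $j\ge0$. Put an index $I$ from a layer $n\le n^*$ into $D_j$ if $j$ is the least integer with $|I\cap E_j|\ge|I|/2$. Let $\Omega_j$ be the union of the rectangles in $D_j$. By (6), $|\Omega_j|\ll|\{\Phi>2^{j-1}\}|$ for $j\ge1$. Hence $\sum_j2^{jp}|\Omega_j|\ll1$.

Take $\alpha=\alpha_0$, and threshold the indices of $D_j$ with $T=2^{j(1-p/u)}T_0$. Integrating (7) over $\Omega_j\cap E_j$ shows that $\ll m2^{jp}|\Omega_j|$ indices of $D_j$ are kept. The total is $O(m)$. By (6) and (8), the discarded part of $D_j$ has norm

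$$\ll m^{-r}N^{\nu(\alpha_0)}2^{j(1-rp)}|\Omega_j|^{1/q}\ll m^{-r}N^{\nu(\alpha_0)}2^{j(1-rp-p/q)}.$$

These bounds are summable in $j$ because $r>1/p-1/q$. Now (9) gives (2). ∎

**Proof of Theorem 4.** Let $n=J+k$ and $R_k=2^k/L(2^{-k})$. Hölder's inequality over the blocks of the layer gives

$$\|S_n\|_p\ll2^{-rn}n^{(d-1)\beta}.$$

We claim that the discarded part of layer $n$ has $L_q$ norm $\ll R_k^\gamma\|S_n\|_p$. For $q\le p$ this is immediate from (1).

Let $p<q$. By Jensen's inequality, $\sum_{I\in\rho(s)}|I|\,\omega_I^p\le\|S_n\|_p^p$ in each block. A discarded index is preceded by $K_s$ indices with scores at least as large. Hence it satisfies

$$\omega_I\le\lambda:=R_k^{1/p}\|S_n\|_p .$$

By Chebyshev's inequality, the set $E=\{S_n\le2\lambda\}$ contains at least half of every discarded rectangle. By (1) and (6), the discarded part has norm

$$\ll\|S_n\chi_E\|_q\le(2\lambda)^{1-p/q}\|S_n\|_p^{p/q}\ll R_k^\gamma\|S_n\|_p ,$$

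which proves the claim.

Summing over the layers, and using $r>\gamma$ and the slow variation of $L$, we obtain

$$\|f-\widetilde A(L,J)_df\|_q\ll2^{-rJ}J^{(d-1)\beta}\sum_{k\ge1}2^{-(r-\gamma)k}(1+k)^{(d-1)\beta}L(2^{-k})^{-\gamma}\ll m^{-r}l_m^{r+\beta}.$$

For $\theta\ge2$ this matches the lower bound in (2), and the proof is complete. ∎
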